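# Tuning the Anderson transition on the Bethe lattice with fractal disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Anderson model with unit hopping on the Bethe lattice of large branching number $K$. For every on-site law $\mu$ of finite variance, singular and atomic laws included, we prove that the spectrum is purely absolutely continuous wherever $\Lambda(E)=K\int\mu(dv)/(1+|v-E|)$ exceeds $3$. For Ahlfors-regular disorder of dimension $0<d<1$ and width $W$, such as the Cantor measure, we prove a converse. Complete localization sets in at $W\asymp K^{1/d}$, with no logarithmic factor. For $W\ll K^{1/d}$ the two phases are separated by $\Lambda=1+o(1)$, and in an explicit range of $W$ they alternate polynomially many times. For a multifractal, biased Cantor measure, the fraction of extended states follows a Gaussian crossover.

***Introduction:*** The Rosenzweig–Porter (RP) ensemble of $L\times L$ matrices with hopping $L^{-\gamma/2}$ localizes at $\gamma=2$ [1]. Sarkar, Ghosh and Khaymovich [2] argued, by a cavity calculation and numerics, that on-site energies drawn from a fractal of dimension $d$ move this point to $\gamma=2/d$. They proposed fractal disorder as a general way to control phase diagrams, and singled out random graphs as an important test. We carry out this test on the Bethe lattice, the local limit of random regular graphs.

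For smooth disorder, the transition on this lattice was predicted at $W\asymp K\ln K$ [3,4]. Aizenman and Molchanov proved localization at strong disorder [5], and Klein proved delocalization at weak disorder [6]; see [7] for recent proofs. Aizenman and Warzel found a criterion for delocalization by rare resonances [8]. It underlies Bapst's large-$K$ asymptotics [9], the mobility edge theorem of Aggarwal and Lopatto [10], its random-graph version [11], and the weak-disorder phase diagram of Drogin and Smart [12].

That criterion assumes an on-site density and, in its sharp form, unbounded support. It therefore does not apply to a Cantor potential. We give a delocalization argument that needs neither assumption, and show that it is asymptotically exact for regular fractal disorder.

***Summary of Results:*** Let $H=A+V$ on the tree of degree $K+1$. Here $A$ is the adjacency operator, and the on-site energies $v_x$ are independent with law $\mu$. The spectrum is almost surely $\operatorname{supp}\mu+[-2\sqrt K,2\sqrt K]$ [13]. Let $m_o$ be the spectral measure at a vertex $o$, and put
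$$
\Lambda_b(E)=K\int\frac{\mu(dv)}{b+|v-E|},\qquad \Lambda=\Lambda_1. \tag{1}
$$
All statements about spectral type hold almost surely. We abbreviate absolutely continuous to a.c.

**Theorem 1 (arbitrary disorder).** *There are absolute constants $K_0,C_0$ with the following property. If $K\ge K_0$, $\mu$ has finite variance and $b\ge1$, the spectrum is purely a.c. in*
$$
\big\{E:\ \Lambda_b(E)>e^{1/b}\big(1+C_0\sqrt{\ln K/K}\big)\big\}. \tag{2}
$$
*In particular, it is purely a.c. in $\{\Lambda>3\}$. Given $v_o$, the mean mass of the singular part of $m_o$ is at most $C_0/\Lambda(v_o)$.*

Now let $\mu$ be the dilation by $W$ of a fixed probability measure $\mu_0$ on $[0,1]$. The RP scaling corresponds to $W=K^{\gamma/2}$. Call $\mu_0$ *$d$-regular* if $\mu_0([x-r,x+r])\asymp r^d$ for $x\in\operatorname{supp}\mu_0$ and $0<r\le1$. The Cantor measure is $d$-regular with $d=\ln2/\ln3$.

**Theorem 2 (fractal disorder).** *Let $\mu_0$ be $d$-regular with $0<d<1$, and put $\kappa=KW^{-d}$. The constants below depend on $\mu_0$.*

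*(i) There is $c>0$ such that, for large $K$ and all $W$, the spectrum is pure point in $\{\Lambda<c\}$.*

*(ii) Let $0<\epsilon<1$. If $K$ and $\kappa$ exceed a constant $C_\epsilon$, the spectrum is pure point in $\{\Lambda<1-\epsilon\}$ and purely a.c. in $\{\Lambda>1+\epsilon\}$.*

For $d$-regular disorder and large $K$, this gives the following phase diagram.

1. The whole spectrum is pure point for $W\ge CK^{1/d}$, and a.c. spectrum is present for $W\le cK^{1/d}$. Thus $\gamma_{AT}=2/d$, and the logarithm of the smooth case is absent.
2. For fixed $\gamma<1+1/d$, the whole spectrum is purely a.c.
3. For fixed $1+1/d<\gamma<2/d$, intervals of a.c. and of pure point spectrum alternate at least $c(W/K)^{d/(1-d)}$ times.

In the third regime localized states occur with $\Lambda$ arbitrarily close to $1$. The limiting constant $1$ in (2) is therefore optimal.

For a multifractal example, let $\mu_0$ be the law of $\sum_{j\ge1}2\varepsilon_j3^{-j}$, where the $\varepsilon_j$ are independent Bernoulli variables of mean $\vartheta\in(0,\frac12)$. Let $\chi_j=-\ln\vartheta$ if $\varepsilon_j=1$, and $\chi_j=-\ln(1-\vartheta)$ otherwise. Put
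$$
d_1=\frac{\mathbb E\chi_1}{\ln3},\qquad d_\infty=-\log_3(1-\vartheta),\qquad \varsigma^2=\frac{\operatorname{Var}\chi_1}{\mathbb E\chi_1}.
$$

**Theorem 3 (multifractal disorder).** *For this law, let $K\to\infty$ with $(d_1\ln W-\ln K)/\sqrt{\ln K}\to x\in[-\infty,\infty]$. The mean a.c. mass of $m_o$ tends to*
$$
\frac1{\sqrt{2\pi}}\int_{x/\varsigma}^\infty e^{-y^2/2}\,dy,
$$
*and the mean pure point mass tends to the complementary value. For fixed $\gamma$ and large $K$, a.c. spectrum is present if $\gamma<2/d_\infty$, and the spectrum is pure point if $\gamma>2/d_\infty$.*

***Analytical phase-diagram calculations:*** A constant potential has purely a.c. spectrum, so we assume that $\mu$ is not a point mass. Write $z=E+i\eta$, $u=E-v$ and $k(x)=1/(1+|x|)$, and let $\sigma$ be the law of $u$. We will use
$$
k(x+y)\ge k(x)k(y),\qquad k(-1/x)=1-k(x).
$$

Deleting $o$ leaves $K+1$ independent branches. The Green function $G$ at $o$ and the Green function $\Gamma$ at the root of a branch obey the cavity equations
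$$
-\frac1\Gamma=u+i\eta+\sum_{i=1}^K\Gamma_i,\qquad -\frac1G=u+i\eta+\sum_{i=1}^{K+1}\Gamma_i. \tag{3}
$$
Take a path $x_0,x_1,\dots$ from the root of a branch. Let $\Gamma_{(j)}$ belong to the subtree at $x_j$. Let $a_j$ be $z-v_{x_j}$ plus the sum of $\Gamma$ over the $K-1$ children of $x_j$ off the path. The $a_j$ are i.i.d. The Green function $\psi_j$ of the branch between $x_0$ and $x_j$ satisfies, with $\psi_{-1}=-1$,
$$
\psi_j=-\Gamma_{(j)}\psi_{j-1},\qquad \psi_{j+1}=a_j\psi_j-\psi_{j-1}. \tag{4}
$$

We use the Cauchy projection, as in [12,14]. The densities $P_w(x)=\operatorname{Im}w/(\pi|x-w|^2)$ satisfy $P_w*P_{w'}=P_{w+w'}$, and $x\mapsto-1/x$ carries $P_w$ to $P_{-1/w}$. Hence $f=f_z=\mathbb EP_\Gamma$ is the density of a real variable $Y$ with
$$
Y\overset{d}{=}-1/X,\qquad X=u+S,\qquad S=Y_0+Y_1+\dots+Y_K. \tag{5}
$$
The summands are independent, $Y_0$ has density $P_{i\eta}$, and $Y_1,\dots,Y_K$ are copies of $Y$. Let $p,h$ be the densities of $X,S$, so that $f(y)=y^{-2}p(-1/y)$. Put $\varphi(\xi)=\mathbb Ee^{i\xi Y}$.

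The following auxiliary estimate is proved in the supplementary material.

**Proposition 4.** *Let $K\ge3$, and let $\mu$ be nondegenerate with finite variance. Then $\sup f_z$ is bounded for bounded $E$ and $0<\eta\le1$. If $z_n\to E$ and $f_{z_n}\to f$ weakly, then $f_{z_n}^{*3}\to f^{*3}$ uniformly.*

Averaging $\pi^{-1}\operatorname{Im}G=P_{-1/G}(0)$ over one branch gives at most $\sup f$. The average of $m_o$ over one branch is therefore a.c. It follows that $\mathbb Em_o$ has a density $\rho$. It also follows that $m_o$ almost surely does not charge a Lebesgue-null set determined by a single branch, since we may average over another one. This replaces spectral averaging in the Simon–Wolff argument [15].

**Lemma 5.** *Let $\Omega\subset\mathbb R$ be a Borel set.*

*(a) Suppose that for almost every $E\in\Omega$, either $\rho(E)=0$ or $\operatorname{Im}\Gamma(E+i0)>0$ almost surely. Then the spectrum in $\Omega$ is purely a.c.*

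*(b) Suppose that each $E\in\Omega$ admits $s\in(0,1)$ with*
$$
\limsup_{\eta\downarrow0}\sum_nK^n\,\mathbb E|\psi_n|^s<\infty. \tag{6}
$$
*Then the spectrum in $\Omega$ is pure point.*

*Proof.* (a) By Fubini's theorem and the preceding remark, $\operatorname{Im}\Gamma_1(E+i0)>0$ for $m_o$-almost every $E\in\Omega$. At such points $|G|\le1/\operatorname{Im}\Gamma_1$ stays bounded, so they carry no singular mass.

(b) The ratio $\operatorname{Im}\Gamma/\eta$ is the sum of $|\psi|^2$ over the branch. It increases as $\eta\downarrow0$, and (6) makes its limit finite almost surely. So, for $m_o$-almost every $E\in\Omega$, this limit is finite in all branches. There $-1/G=c+ic'\eta+o(\eta)$, with $c$ real and $c'\ge1$. If $c=0$, then $E$ is an atom. Otherwise $\operatorname{Im}G\to0$, and such points carry no mass. ∎

***Extended phase:*** For almost every $E$, the boundary value $\Gamma(E+i0)$ almost surely exists and is finite and nonzero. By (3), the probability that it is real equals its own $K$th power, so it is $0$ or $1$.

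Fix such an $E$ with $\Gamma$ real and $\rho(E)=\lim\pi^{-1}\mathbb E\operatorname{Im}G>0$. By Lemma 5(a), it suffices to show that $E$ lies outside (2).

By Proposition 4, $\Gamma$ has a bounded density $f$, and the real variables $a_j$ have the bounded continuous density $\tau=\sigma*f^{*(K-1)}$. Moreover,
$$
(\tau*f*f)(0)=\rho(E)>0. \tag{7}
$$
Equation (4) defines a random walk on $SL_2(\mathbb R)$:
$$
T_n=g_{a_{n-1}}\cdots g_{a_0},\qquad g_a=\begin{pmatrix}a&-1\\1&0\end{pmatrix},\qquad \|g_a\|\le1+|a|.
$$
Put $\mathcal C=\{g:\|g\|\le12\}$ and $q_n=\inf_{g\in\mathcal C}\mathbb P(T_ng\in\mathcal C)$. We bound $q_n$ from above by conservation of current, and from below by resonances. The physical mechanism is that of [8].

*Step 1: $q_n\le2K^{-n}$.* For $\eta>0$, the current $F_j=|\psi_{j-1}|^2\operatorname{Im}\Gamma_{(j)}$ satisfies
$$
F_j=F_{j+1}+|\psi_j|^2\operatorname{Im}a_j. \tag{8}
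$$
The currents into generation $j$ sum to at most $F_0$. By symmetry, $\mathbb E[F_j/F_0]\le K^{-j}$.

Let $\zeta(\eta)$ be a median of $\operatorname{Im}\Gamma$. We have $\operatorname{Im}\Gamma\ge|\Gamma|^2\max_i\operatorname{Im}\Gamma_i$, and $|\Gamma|$ has a nonzero limit. Any limit law of $\operatorname{Im}\Gamma/\zeta$ on $[0,\infty]$ thus gives $[0,\infty)$ a mass $r$ with $\frac12\le r\le r^K$. Hence $\operatorname{Im}\Gamma/\zeta$ is tight as $\eta\downarrow0$. So is $\operatorname{Im}a_0/\zeta$, by (8).

Suppose that $q_n>2K^{-n}$. Choose $R$ such that, for all small $\eta$,
$$
\mathbb P\big(|a(E)|>R\text{ or }\operatorname{Im}a(z)>R\zeta\big)\le\frac{q_n}{2n},\qquad
\mathbb P\big(|\Gamma|\le R,\ \operatorname{Im}\Gamma\ge\zeta\big)\ge\frac14.
$$
On a path of length $ln$, the following hold together with probability at least $\frac14(q_n/2)^l$:

- the real products $T_n,T_{2n},\dots,T_{ln}$ lie in $\mathcal C$;
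- $|a_j(E)|\le R$ and $\operatorname{Im}a_j(z)\le R\zeta$ for $j<ln$;
- $|\Gamma_{(ln)}|\le R$ and $\operatorname{Im}\Gamma_{(ln)}\ge\zeta$.

On this event every real $T_j$ with $j\le ln$ has norm at most $12(1+R)^n$. Let $\eta\downarrow0$ with $l$ fixed. Outside probability $o(1)$, the complex products and their inverses obey twice this bound.

Then $|\psi_j|\le C|\psi_{ln-1}|$ along the path, and (8) gives $F_0\le C'lF_{ln}$, with $C'$ independent of $l$. Hence $(q_n/2)^l\le4C'lK^{-ln}$, which is false for large $l$.

*Step 2: the walk reaches the whole group.* In terms of the entries of $T=T_m$,
$$
\operatorname{tr}(g_aT)=T_{11}(a+y_m+y_m'),\qquad y_m=\frac{T_{12}}{T_{11}},\quad y_m'=-\frac{T_{21}}{T_{11}}.
$$
Here $y_m=-1/(a_0-1/(a_1-\dots-1/a_{m-1}))$, and $y'_m$ is the same continued fraction read backwards.

We use Furstenberg's theorem [16, Chs. II–III]. If i.i.d. real Möbius maps $M_j$ generate a group that is not relatively compact and has no finite orbit on $\mathbb R\cup\{\infty\}$, they have a unique stationary law. For each $y$, $M_1\circ\dots\circ M_m(y)$ converges in probability to a variable with that law.

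The maps $y\mapsto-1/(a+y)$ qualify, since their group contains a nontrivial translation and moves $\infty$. Their stationary law is $f$. Up to errors vanishing in probability, $y_m$ and $y'_m$ depend on disjoint halves of the word. By (7),
$$
\mathbb E\,\tau(-y_m-y'_m)\to\rho(E)>0.
$$
So some word of length at least four, with letters in the open set $\{\tau>0\}$ and with $a_1\ne0$, has trace zero. Its fourth power is the identity.

The map $(a_0,a_1,a_2)\mapsto g_{a_2}g_{a_1}g_{a_0}$ has rank three when $a_1\neq0$. The law of some $T_n$ therefore dominates a multiple of Haar measure near the identity. Since $SL_2(\mathbb R)$ is connected, there is $n_0$ such that the law of $T_{n_0}$ dominates a multiple of Haar measure on $\{\|g\|\le24\}$.

*Step 3: a lower bound on $q_n$.* Take $n=2m+2n_0$. Split $T_n=T'U_2T''U_1$ into independent blocks of lengths $m,n_0,m,n_0$. By Step 2, $\|U_1g\|\le2$ with probability at least $c>0$, uniformly in $g\in\mathcal C$.

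At the cost of another constant, we may replace $U_2$ by $OU$, where $\|U\|\le2$ and $O$ is an independent uniform rotation. Suppose that $\|T'\|,\|T''\|\in[t,2t)$. In the singular bases of $T'$ and $UT''$, the entries of $T'OUT''$ are bounded by $8t^2|\cos\phi|$, $4$, $4$ and $1$, with $\phi$ uniform. Its norm is thus at most $6$ with probability at least $ct^{-2}$.

Summing a geometric series over dyadic $t$, we get, for each $\delta>0$,
$$
\sqrt{q_n}\ge c\max_{t=1,2,4,\dots}\frac{\mathbb P(t\le\|T_m\|<2t)}{t}
\ge c_\delta\,\mathbb E\|T_m\|^{-1-\delta}\ge c_\delta\big(\mathbb Ek(a)^{1+\delta}\big)^m.
$$
Compare this with Step 1, and let $m\to\infty$ and then $\delta\to0$. The result is
$$
K\,\mathbb Ek(a)\le1. \tag{9}
$$

*Step 4: removal of the self-energy.* Put $X=u+\sum_{i\le K}\Gamma_i=-1/\Gamma$ and $t=K\,\mathbb Ek(X)$.

We first show that $r=\mathbb P(|X|\le\frac12)$ is at most $\frac12$. Suppose not, and let $J$ be a shortest closed interval with $\mathbb P(X\in J)\ge r$. Then $0<|J|\le1$. Since $\Gamma_1$ is an independent summand of $X$, some translate $J'$ has $\mathbb P(\Gamma\in J')\ge r$. As $2r>1$, it meets $\{|y|\ge2\}$, so it lies in $\{|y|\ge1\}$. Its image under $y\mapsto-1/y$ is then shorter than $J$, a contradiction. Hence $t\le5K/6$.

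By Hoeffding's inequality, $\sum_ik(\Gamma_i)\ge K-t-\sqrt{K\ln K}$ outside probability $K^{-2}$. Now (9) gives
$$
1\ge\sum_i\mathbb Ek(X-\Gamma_i)\ge\mathbb E\Big[k(X)\sum_ik(\Gamma_i)\Big]\ge\big(K-t-\sqrt{K\ln K}\big)\Big(\frac tK-\frac1{K^2}\Big).
$$
For large $K$ this yields first $t\le8$, and then $t\le1+O(\sqrt{\ln K/K})$.

Put $x=K\,\mathbb E(b+|X|)^{-1}$ and $y=K\,\mathbb E(1+b|X|)^{-1}$. The elementary bounds
$$
\frac1{b+|X|}+\frac1{1+b|X|}\le\frac{1+1/b}{1+|X|},\qquad b+|X|\le(b+|u|)\prod_i\Big(1+\frac{|\Gamma_i|}b\Big)
$$
give $x+y\le(1+1/b)t$ and $x\ge\Lambda_b(1-y/K)^K$. Since $x\le e^{x-1}$,
$$
\Lambda_b\le e^{x+y-1}\big(1+O(1/K)\big)\le e^{1/b}\big(1+O(\sqrt{\ln K/K})\big),
$$
with absolute constants. This proves the first assertion of Theorem 1.

*Step 5: the weight of a site.* For every $r>0$,
$$
\mathbb E\big[m_o\{|E-v_o|\ge r\}\,\big|\,v_o\big]\le7\Lambda_r(v_o)/r. \tag{10}
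$$
To see this, take $z=v_o+ir$ and assume $\Lambda_r\le r/4$, as otherwise (10) is trivial. Equation (3) gives $|\Gamma|\le(1+|\sum_i\Gamma_i|/r)/|u+ir|$. Thus $w=K\,\mathbb E|\Gamma|$ satisfies $w\le\sqrt2\Lambda_r(1+w/r)$, so $w\le2.2\Lambda_r$. Then (10) follows from
$$
\tfrac12m_o\{|E-v_o|\ge r\}\le1-r\operatorname{Im}G\le r^{-1}\textstyle\sum_{i\le K+1}|\Gamma_i|.
$$

If $\Lambda(v_o)>6$, choose $r>1$ with $\Lambda_r(v_o)=6$. Then $r\ge\Lambda(v_o)/6$, and $\Lambda(E)>3$ for $|E-v_o|<r$. By (10), the mean singular mass is at most $252/\Lambda(v_o)$. Theorem 1 is proved. ∎

***Localized phase:*** Both classes of fractal laws satisfy, for some $\alpha,\alpha'>0$,
$$
c\Big(\frac rR\Big)^{\alpha'}\le\frac{\mu_0([x-r,x+r])}{\mu_0([x-R,x+R])}\le C\Big(\frac rR\Big)^\alpha \tag{11}
$$
for $x\in\operatorname{supp}\mu_0$ and $0<r\le R\le1$. One can take $\alpha=d$ in Theorem 2 and $\alpha=d_\infty$ in Theorem 3. From now on constants may depend on $\mu_0$, and $K$ is large.

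For $s<\alpha$ we have $\sup_{w\in\mathbb C}\mathbb E|v-w|^{-s}\le C_sW^{-s}$. Integrating the product in (4) site by site, as in [5], proves (6) at all energies when
$$
C_sKW^{-s}<1. \tag{12}
$$
This covers $W>K^{3/\alpha}$. If $W<\sqrt K$, then $\Lambda>3$ on the whole spectrum. We may therefore assume that $\sqrt K\le W\le K^{3/\alpha}$ and that $E$ lies in the spectrum, so $|u|\le3W$.

Sharp results need moments of order $s>d$, which diverge for the bare disorder. They become finite because the self-energy $S$ smooths it. Define
$$
\Phi(\xi)=K\,\mathbb E\big[\min(1,\xi^2/u^2);\,|u|\ge20\big].
$$

**Lemma 6.** *There is $c_1>0$ such that, if $S$ is real and independent of $u$ with $\mathbb Ek(S)\ge\frac15$, then $|\mathbb Ee^{-i\xi/(u+S)}|\le1-2c_1\Phi(\xi)/K$.*

*Proof.* We have $|S|\le9$ with probability at least $\frac1{10}$. Fix such a value. Around each support point with $|u|\ge20$, take the interval of radius $r=\min(|u|,u^2/|\xi|)/100$.

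On this interval the phase varies by less than $1$, and its derivative has order $|\xi|/u^2$. By (11), the conditional variance of $v$ is at least $cr^2$. The conditional average of the exponential therefore has modulus at most $1-c\min(1,\xi^2/u^2)$.

Choose disjoint intervals whose fivefold dilates cover all these support points. By (11), each interval has mass comparable to that of its dilate. Summing proves the claim. ∎

Let $B\ge1+\int_0^{3W}e^{-c_1\Phi(\xi)}d\xi$, and put
$$
\Lambda^{(s)}=K\,\mathbb Ek(u)^s,\qquad \Delta=\frac K{1-s}\,\mathbb E\min\{1,(Bk(u)^2)^s\}.
$$

**Proposition 7.** *For each $\epsilon\in(0,1)$ there is $\delta>0$ such that (6) holds at $E$ whenever some $s\in(0,1)$ satisfies*
$$
\Lambda^{(s)}\le1-\epsilon,\qquad\Delta\le\delta,\qquad(\Lambda^{(s)}+\Delta)\,\Delta^{1-s}(B\Lambda^{(2)})^s\le\delta(1-s). \tag{13}
$$

*Proof.* Constants in this proof depend on $\epsilon$ but not on $s$. Consider variables $S$, independent of $u$, whose density $h$ obeys
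$$
h\le60Bk^2,\qquad\mathbb Ek(S)\ge\tfrac15. \tag{14}
$$
Fix a large $R=R(\epsilon)$. The density bound implies, for $X=u+S$,
$$
K\sup_{|x|\le R}p\le CB\Lambda^{(2)},\qquad K\,\mathbb P(|X|\le R)\le C\Delta,\qquad K\,\mathbb Ek(X)^s\le(1+\tfrac\epsilon2)\Lambda^{(s)}+C\Delta. \tag{15}
$$
The first two bounds follow from $k(x-u)\le(1+|x|)k(u)$.

For the third, $k(X)\le(1+\frac\epsilon2)k(u)$ when $|S|\le\frac\epsilon4(1+|u|)$. Outside this range, $h\le CBk(u)^2$. A subprobability density bounded by $\beta$ integrates $|x-x_0|^{-s}$ to at most $(2\beta)^s/(1-s)$, and $k\le1$. This proves (15). For small $\delta$, its last bound is at most $1-\epsilon/3$.

*The class (14) is preserved by (5).* Let $f$ be the density of $-1/X$. Then $\sup f=\sup x^2p\le60B(1+3W)^2$. Also, $\Phi\ge K/2$ for $|\xi|\ge3W$. Lemma 6 and Plancherel's theorem give, for $m\ge K-3$,
$$
f^{*m}\le\frac1\pi\int_0^{3W}e^{-c_1\Phi}d\xi+e^{-c_1K/2}\sup f\le B.
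$$
Split $g=K|y|f$ into $g_0$ on $|y|\le1$ and $g_1$ on $|y|>1$. We have $K\,\mathbb Ek(X)\le1$. Since $\Lambda^{(2)}\le\Delta$, we also have $K\sup_{|x|\le1}p\le240B\Lambda^{(2)}\le B$. Therefore
$$
\|g_0\|_1\le2,\qquad|y|g_1\le B,\qquad\|g_1\|_2^2\le2B.
$$
Expanding the square of a sum gives, for $m=K-1$ and $m=K$,
$$
y^2f^{*m}\le(|y|g)*f^{*(m-1)}+g*g*f^{*(m-2)}\le13B.
$$
After convolution with $P_{i\eta}$, the new density obeys $h\le B$ and $y^2h\le27B$. Hence $h\le60Bk^2$. For small $\eta$, the new value of $\mathbb Ek(S)$ is at least $\mathbb Ek(Y_0)(1-1/K)^K\ge\frac15$.

The density $P_i$ satisfies (14). Its iterates correspond to finite trees with an absorbing last generation, so they converge to the true solution for $\eta>0$. Consequently (15) holds for the Cauchy projections of both $a_j$ and $-1/\Gamma$.

*Summation over paths.* By (4), $1/|\psi_n|$ is the modulus of a tridiagonal determinant. Its off-diagonal entries are $1$, and its diagonal is $a_0,\dots,a_{n-1},-1/\Gamma_{(n)}$. For $\operatorname{Im}w'\ge0$, subharmonicity gives
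$$
|w+w'|^{-s}\le\int P_w(x)|x+w'|^{-s}dx.
$$
Replacing the diagonal entries one at a time by their Cauchy projections can thus only increase $\mathbb E|\psi_n|^s$. Denote these independent real entries again by $a_j$.

Call a site *near* if $|a_j|\le R$, and *far* otherwise. Fix the pattern of maximal near and far runs, and assign a factor $K$ to each site. A far run has determinant of modulus at least $\prod(|a_j|-1)$. By (15), for $R$ large, each far site contributes at most
$$
w_f=\max_jK\,\mathbb E[(|a_j|-1)^{-s};|a_j|>R]\le\min\{1-\epsilon/4,\ C(\Lambda^{(s)}+\Delta)\}.
$$

Eliminate the far sites by a Schur complement. The inverse determinant of the remaining tridiagonal matrix is, up to sign, a product with one factor per near run. That factor is the Green function between the two ends of the run, with all earlier near runs deleted. We integrate these factors in order.

For distinct ends, the factor has modulus $|\lambda/(U_1U_2-\lambda^2)|$. Here $U_1,U_2$ are translates of the two end entries, and neither $\lambda$ nor the shifts depend on those entries. If the modulus exceeds $t$, one of
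$$
|U_1-\lambda^2/U_2|<2/t,\qquad|U_2-\lambda^2/U_1|<2/t,\qquad|U_1|<1/t
$$
holds. Indeed, one of the first two holds if $\max|U_i|\ge|\lambda|/2$, and the third holds otherwise. This is the two-site estimate of [5,13]. For a run of one site, the factor is $1/U_1$.

By (15), the weighted law of a near site has mass at most $r=C\Delta$ and density at most $\beta=CB\Lambda^{(2)}$. For a run of length $l$, the weighted probability that its factor exceeds $t$ is at most $r^{l-1}\min(r,10\beta/t)$. Integrating against $st^{s-1}dt$ and summing over $l$ gives
$$
w_n=\frac{r^{1-s}(10\beta)^s}{(1-r)(1-s)}.
$$
Near and far runs alternate. The sum over all lengths and patterns therefore converges if $w_nw_f/(1-w_f)<1$, which (13) ensures. ∎

Put $\nu(R)=K\,\mathbb P(|u|\le R)$. The next consequence handles energies close to the fractal.

**Corollary 8.** *For $0<d<1$ there are $\omega,\kappa_0>0$ such that (6) holds at $E$ if, for some $n\in(0,\kappa_0]$,*
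$$
\nu(R)\le n^{1-\omega}R^{d+\omega}\ \ (R\ge1),\qquad1+\int_0^{3W}e^{-c_1\Phi}d\xi\le n^{-1/d-\omega}.
$$

*Proof.* Fix $s\in(d,1)$ with $1+s/2-s/d>0$. Take $\omega$ small and $B=n^{-1/d-\omega}$. Dyadic summation gives $\Lambda^{(2)}\le\Lambda^{(s)}\le Cn^{1-\omega}$ and $\Delta\le Cn^{1/2-O(\omega)}$. The last product in (13) is then at most $Cn^{1+s/2-s/d-O(\omega)}$, which tends to zero with $n$. ∎

***Cantor set and generic fractal diagonal elements:*** We now prove Theorem 2. Put $D=1+\operatorname{dist}(E,\operatorname{supp}\mu)$, so that $k(u)\le1/D$. Regularity gives $\nu(R)\le C\kappa R^d$ for all $R$, and $\nu(R)\asymp\kappa R^d$ for $2D\le R\lesssim W$. Hence
$$
\Lambda(E)\asymp\kappa D^{d-1},\qquad\Phi(\xi)\ge c\kappa\min(\xi^d,\xi^2D^{d-2})\quad(0\le\xi\le3W). \tag{16}
$$
For the second bound, use $\Phi(\xi)\ge(\xi/R)^2(\nu(R)-\nu(20))$ with $R=C\max(D,\xi)$.

Fix $\omega'\in(0,d)$ with $1/(d-\omega')<1/d+\omega$. We verify (6) in two regimes.

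*(a) $\kappa$ is small and $\kappa D^d\le D^{\omega'}$.* By (16) we may take
$$
B\le C(\kappa^{-1/d}+D)\le C\kappa^{-1/(d-\omega')}.
$$
Corollary 8 applies with $n=\kappa$.

*(b) $D\ge D_0(\epsilon)$, $\kappa D^d\ge D^{\omega'}$ and $\Lambda\le1-\epsilon$.* Now (16) allows $B=CD^{1-\omega'/2}$. Take $s=1-1/\ln^2D$.

As $D\to\infty$, the range $|u|\le D^2$ contributes at most $(1+o(1))\Lambda$ to $\Lambda^{(s)}$. The remaining range contributes $O(\kappa D^{2(d-s)})=o(1)$, because $\kappa\le CD^{1-d}$. Moreover,
$$
\Delta\le(B/D)^s\Lambda^{(s)}\ln^2D,\qquad B\Lambda^{(2)}\le B/D.
$$
Thus (13) holds with $\epsilon/2$ in place of $\epsilon$.

For part (i), let $\Lambda<c$. If $\kappa$ is below a small constant, either (a) applies, or $D\ge\kappa^{-1/d}$ is large and (b) applies. If $\kappa$ is above that constant, then (16) and the smallness of $c$ force $D$ to be large, and again (b) applies. Lemma 5(b) gives the claim.

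For part (ii), $\kappa$ is large. If $\Lambda\le3$, then $D$ is large by (16). The set $\{\Lambda<1-\epsilon\}$ therefore falls under (b). Where $1+\epsilon<\Lambda\le3$, apply Theorem 1 with $b=\sqrt D$, using $\Lambda_b\ge\Lambda/(1+b/D)$. Where $\Lambda>3$, apply it directly. ∎

The phase diagram follows from (16). Since $\sup_E\Lambda\asymp\kappa$, item 1 holds.

For large $\kappa$, put $D_*=\kappa^{1/(1-d)}$. The spectrum is a.c. for $D<cD_*$ and pure point for $D>CD_*$. It extends to distance $2\sqrt K$ from the fractal, and $D_*\gg\sqrt K$ exactly when $\gamma<1+1/d$. This gives item 2.

In the range of item 3, every gap of the fractal longer than $C'D_*$ contains an interval of pure point spectrum, with a.c. spectrum at both ends of the gap. Every ball of radius $C''D_*$ centred on the support contains such a gap. Otherwise the support would be $C'D_*$-dense in a fixed fraction of the ball, contradicting $d$-regularity with $d<1$. There are at least $c(W/D_*)^d=c(W/K)^{d/(1-d)}$ disjoint balls of this kind.

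***Multifractal disorder:*** We turn to Theorem 3. The law of $v_o$ has ternary digits $2\varepsilon_j$, and for $1\le R\le W$,
$$
\mu([v_o-R,v_o+R])\asymp\exp\Big(-\sum_{j\le\log_3(W/R)}\chi_j\Big). \tag{17}
$$
Let $n=K\mu([v_o-1,v_o+1])$ be the mean number of resonant children. By the central limit theorem, $\ln n/\sqrt{\ln K}$ converges to a normal variable of mean $-x$ and variance $\varsigma^2$. If $x=\pm\infty$, it diverges to $\mp\infty$ in probability.

For each fixed $M$, the probability of $n>M$ thus tends to the Gaussian integral in Theorem 3. The probability of $n<1/M$ tends to its complement.

If $n>M$, then $\Lambda(v_o)\ge M/2$. By Theorem 1, the mean singular mass is $O(1/M)$.

For small $n$, we may assume $\sqrt K\le W\le K^{3/\alpha}$ as before. Apply the strong law to the digits in (17), read backwards from $j=\lfloor\log_3W\rfloor$. Given $\omega'>0$, with probability tending to $1$ as $L\to\infty$, uniformly in $W$,
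$$
L^{-1}nR^{d_1-\omega'}\le\nu(R)\le LnR^{d_1+\omega'}\qquad(2\le R\le3W,\ |E-v_o|\le1).
$$
Since $\Phi(\xi)\ge\nu(\xi)-\nu(20)$, we may take $B\le C_Ln^{-1/(d_1-\omega')}$.

For small $\omega'$ and large $M$, Corollary 8 now applies throughout $[v_o-1,v_o+1]$ whenever $n<1/M$. This interval thus lies in the deterministic set where (6) holds. By (10), it carries all but $7\Lambda(v_o)\le C_L/M$ of the mean weight. Letting $K$, $M$ and $L$ tend to infinity in that order proves the Gaussian law.

Finally, $0$ lies in the spectrum and $\Lambda(0)\ge cKW^{-d_\infty}$ for $W\ge1$. Theorem 1 therefore gives a.c. spectrum for $\gamma<2/d_\infty$. For $\gamma>2/d_\infty$, use (12) with $s$ close to $d_\infty$. ∎

***Discussion:*** The tunability proposed in [2] holds on the Bethe lattice, with the same exponent $2/d$. The tree also has a second threshold, $\gamma=1+1/d$, beyond which localized states fill part of every large gap of the fractal. For the multifractal law, the information dimension $d_1$ determines when most states localize, while $d_\infty$ determines when the last extended states disappear.

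For smooth disorder the large-$K$ mobility edge lies at $\Lambda\simeq\frac12$ [9,10], so Theorem 1 misses it by a factor of two. For $d$-regular disorder with $\kappa\gg1$ it is asymptotically exact.

We have not determined the spectral type within $|\Lambda-1|\le\epsilon$, nor the critical constant when $\kappa\asymp1$. The random Pareto sets of [2] are not $d$-regular, so only Theorem 1 applies to them. Fractal dimensions of eigenvectors on finite random graphs are not addressed.

## Supplementary material: proof of Proposition 4

The proof uses a qualitative sum–product principle, in the spirit of [17]: a rough law cannot be stable under both addition and inversion. Constants here may depend on $K$, $\mu$ and the energy window. Put $L=K+2$ and $\iota(x)=-1/x$.

The bound $1/\operatorname{Im}\Gamma\le(|z-v|+K/\eta)^2/\eta$ shows that $M=\sup f=\sup x^2p$ is locally bounded for $\eta>0$. Also,
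$$
\sup y^2f=\sup p\le\sup h\le\|f\|_2^2\le M.
$$
Bounding $X^2$ by $L$ times the sum of the squares of its summands in (5) gives
$$
M\le L\big(\mathbb Eu^2\sup h+1+K\sup y^2f\big)\le C(1+\|f\|_2^2). \tag{S1}
$$
Suppose that $M_n\to\infty$ along a sequence $z_n$. Passing to subsequences, we may assume that $z_n\to E\in\mathbb R$ and that $f_n$ has a weak limit $\mathsf f$ on $\mathbb R\cup\{\infty\}$.

### I. The limit has no atoms

For rational $\epsilon>0$, let $\alpha_\epsilon,\beta_\epsilon$ be weak limits of $(f_n-\epsilon M_n)_+dx$ and $(p_n-\epsilon M_n)_+dx$. These measures are supported in $|x|\le\epsilon^{-1/2}$. Let $\alpha,\beta$ be their increasing limits as $\epsilon\downarrow0$. By (S1), $\alpha\ne0$. We claim that
$$
\beta\le\sigma*\alpha^{*K},\qquad\alpha=\iota_*\beta\ \text{ on }\mathbb R\setminus\{0\},\qquad\alpha\{0\}\le K\beta\{0\}. \tag{S2}
$$
The first relation follows from $f^{*K}\le((f-\epsilon M)_+)^{*K}+K\epsilon M$. The second holds because the Jacobian of $\iota$ is locally bounded above and below.

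For the third, write
$$
\int_{|y|<\delta}(f-\epsilon M)_+\,dy=\int_{|x|>1/\delta}(p-\epsilon M/x^2)_+\,dx.
$$
The largest summand of $X$ has modulus at least $|X|/L$. The cases where it is $u$ or $Y_0$ contribute $O(\delta)$.

In the other $K$ cases, bound its density by $\epsilon'M/y^2+(f-\epsilon'M/y^2)_+$, with $\epsilon'=\epsilon/(KL^2)$. The first terms together contribute at most $\epsilon M/x^2$ to $p(x)$. The second terms have total mass at most $K\int_{|x|<L\delta}(p-\epsilon'M)_+dx$. Letting $n\to\infty$, $\delta\to0$ and $\epsilon\to0$ proves (S2).

Let $r$ be the total atomic mass of $\alpha$, and let $\theta<1$ be the largest atomic mass of $\mu$. By (S2),
$$
r\le r^K+(K-1)\theta r^K.
$$
Suppose that $r>0$. Then $Kr^{K-1}>1$. Since $\mathsf f\ge\alpha$, there is a finite set $F\subset\mathbb R$ of atoms of $\mathsf f$ with $\lambda=K\mathsf f(F)^{K-1}>1$. Passing to the limit in (5) gives
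$$
\iota_*\mathsf f\ge\sigma*(\mathsf f|_{\mathbb R})^{*K}+K\,\mathsf f\{\infty\}\,\mathsf f(\mathbb R)^{K-1}\delta_\infty. \tag{S3}
$$
If $\infty$ is an atom, so is $0$. In that case include $0$ in $F$ and put $\bar F=F\cup\{\infty\}$. Otherwise put $\bar F=F$.

Let $\Pi$ be the Markov kernel $y\mapsto-1/(y+t)$, where $t$ has law $\sigma*(\mathsf f|_F/\mathsf f(F))^{*(K-1)}$. By (S3),
$$
(\mathsf f|_{\bar F^c})\Pi\le\lambda^{-1}\mathsf f,\qquad\delta_y\Pi\le C\mathsf f\quad(y\in\bar F).
$$
The return time to the finite set $\bar F$ therefore has exponential tails. So $\Pi$ has a stationary probability measure with an atom.

The set of its largest atoms is finite. By stationarity, it is invariant under almost every map $y\mapsto-1/(y+t)$. Since $t$ is not constant, this set is invariant under a nontrivial translation, and so equals $\{\infty\}$. But these maps send $\infty$ to $0$, a contradiction.

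Hence $\alpha$ and $\beta$ have no atoms. Now (S2) gives $0<\alpha(\mathbb R)=\beta(\mathbb R)\le\alpha(\mathbb R)^K$. Both masses are therefore $1$, and $\mathsf f=\alpha$.

### II. The limit is absolutely continuous

Fix $\delta<\frac1{10}$. Since $\beta(\mathbb R)=1$, there is $\epsilon>0$ such that $U_n=\{p_n>\epsilon M_n\}$ satisfies $\mathbb P(X\in U_n)>1-\delta$ for large $n$. Its Lebesgue measure is at most $1/(\epsilon M_n)$.

Write $X=Y_1+Z$, where $Z$ has density at most $M_n$. By Markov's inequality, there are uniformly bounded compact sets $A_n$ with
$$
\mathbb P(Y\in A_n)\ge1-5\delta,\qquad\mathbb P(y+Z\in U_n)\ge\tfrac34\quad(y\in A_n).
$$
In particular, $|A_n|\ge1/(2M_n)$.

For $t\in\mathcal D_n=A_n-A_n$ we get $|U_n\cap(U_n+t)|\ge1/(2M_n)$. Integrating over $t$ gives $|\mathcal D_n|\le2M_n|U_n|^2\le C/M_n$.

The Plünnecke–Ruzsa inequality [18] states that $|A-A|\le C|A|$ implies $|jA-lA|\le C^{j+l}|A|$, where $jA$ is the $j$-fold sumset. It passes from finite sets of integers to compact subsets of $\mathbb R$ by discretization. Thus $|3\mathcal D_n+A_n|\le C/M_n$.

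A maximal disjoint family of translates $x+A_n$, $x\in3\mathcal D_n$, consequently has bounded size. By maximality, boundedly many translates of $\mathcal D_n$ cover $3\mathcal D_n$.

Take a Hausdorff limit $A$ of $A_n$, and put $\mathcal D=A-A$. Finitely many translates of $\mathcal D$ cover $3\mathcal D$. Those containing $0$ lie in $2\mathcal D$, and the others stay away from $0$. Hence $3\mathcal D\cap[0,r]\subset2\mathcal D$ for some $r>0$.

Since $\mathsf f(A)>0$ and $\mathsf f$ has no atoms, $\mathcal D$ contains arbitrarily small $t>0$. By induction, all multiples of such a $t$ in $[0,r]$ lie in $2\mathcal D$. Therefore $[0,r]\subset2\mathcal D$.

Let $I$ be an interval of length $\ell<r$. For large $n$, the set $2\mathcal D_n$ contains at least $r/(2\ell)$ points at mutual distance greater than $\ell$. The corresponding translates of $A_n\cap I$ are disjoint, so
$$
\mathbb P(Y\in A_n\cap I)\le M_n\,\frac{2\ell}r\,|A_n+2\mathcal D_n|\le C\ell.
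$$
Thus $\mathsf f$ dominates an a.c. measure of mass at least $1-5\delta$. As $\delta$ is arbitrary, $\mathsf f$ is a.c.

### III. Passage to all scales

Let $Q_Y(r)=\sup_{|I|=r}\mathbb P(Y\in I)$. We first show that
$$
Q_Y(r)\le C(Q_S(r)+r).
$$
Two points of $\iota(I)$ satisfy $|x-x'|\le r|xx'|$. Split the event $X\in\iota(I)$ according to the largest summand.

If it is $u$, then $S$, given $u$, lies in a set of diameter at most $L^2u^2r$. If it is $Y_i$, then $-1/Y_i$, given the other summands, lies in a set of diameter at most $L^2r$. The claim follows because $\mathbb Eu^2<\infty$, $Q_X\le Q_S$, and $-1/Y_0$ has density at most $1$.

Put $N(T)=\int_{-T}^T|\varphi|^2$. Esseen's inequalities [19] state that, for any real variable with characteristic function $\varphi$,
$$
c\int_{-T}^T|\varphi|^2\le TQ(1/T)\le C\int_{-T}^T|\varphi|.
$$
Applying them to $Y$ and $S$, with $K\ge3$, gives
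$$
N(T)+TQ_Y(1/T)\le C_1\Big(1+\int_{-T}^T|\varphi|^3\Big). \tag{S4}
$$

Next, for each $\epsilon>0$, large $n$ and $|\xi|\ge\xi_\epsilon$,
$$
|\varphi_n(\xi)|\le\epsilon+C_\epsilon|\xi|^{-1/2}\big(1+N_n(|\xi|)\big). \tag{S5}
$$
This is Hörmander's oscillatory integral argument [20]. The limit law of $(Y_1,Z)$ does not charge the line $y+t=0$. Up to probability $\epsilon$, we may therefore restrict to finitely many disjoint bounded rectangles $I\times J$ at positive distance from it.

On one rectangle, put $r=1/|\xi|$ and $F(t)=\int_Ie^{-i\xi/(y+t)}f_n(y)\,dy$. The mixed derivative of $1/(y+t)$ does not vanish. Expand the squares, insert a smooth cutoff in $t$, and integrate by parts twice. On a neighbourhood $J'$ of $\bar J$, this gives
$$
\int_{J'}\big(|F|^2+r^2|F'|^2\big)\le C\iint\frac{f_n(y)f_n(y')\,dy\,dy'}{(1+|y-y'|/r)^2}\le CQ_Y(r).
$$
By Sobolev's inequality, the sum of $\sup|F|^2$ over cells of length $r$ covering $J$ is at most $CQ_Y(r)/r$. Since $Q_Z\le Q_Y$, Cauchy–Schwarz gives $|\mathbb E[F(Z);Z\in J]|\le Cr^{-1/2}Q_Y(r)$. Together with (S4), this proves (S5).

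The bound on $N$ in (S4) passes to the limit $\mathsf f$. By Section II its Fourier transform vanishes at infinity, so $N_\infty=\int|\hat{\mathsf f}|^2$ is finite.

Assume $C_1\ge1$, and set $\epsilon=1/(4C_1)$ and $N_*=4C_1(N_\infty+2)$. Choose $T_0\ge\xi_\epsilon$ with $C_\epsilon T_0^{-1/2}(1+N_*)\le\epsilon$. For large $n$ we have $N_n(T_0)\le N_\infty+1$.

If $N_n(T)=N_*$ for some $T$, then (S5) gives $|\varphi_n|\le2\epsilon$ on $T_0\le|\xi|\le T$. By (S4),
$$
N_*\le C_1(N_\infty+2)+2\epsilon C_1N_*=\tfrac34N_*,
$$
which is impossible. Hence $\|f_n\|_2$ is bounded, contradicting (S1). This proves the first assertion of Proposition 4.

For the second assertion, the bound $f_z\le M\min(1,y^{-2})$ shows that every weak limit is a probability density. The proof of (S5) therefore applies, now with $N_n$ bounded. It makes the tails of $\int|\varphi_n|^3$ uniformly small, so $\varphi_n^3$ converges in $L^1$. Fourier inversion gives uniform convergence of $f_{z_n}^{*3}$. ∎
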